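\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\obs}{\mathrm{obs}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\E}{\mathbb E}

\title{Posterior Consistency of OASIS via Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior consistency theorem of Farahi, Zhou and Vashistha for \texttt{OASIS}, a simulation-based inference method that weights parameters by a maximum mean discrepancy (MMD) loss. The standard proof bounds the numerator and denominator of the posterior separately, using an auxiliary set of near-optimal parameters and an event on which the empirical loss is accurate. We replace these steps by one application of $e^x\ge\max(x,0)$. For every realization of the data and simulations, the mass of a closed set containing no minimizer is at most a constant times $\tau^2+\varepsilon$, where $\tau$ is the temperature and $\varepsilon$ is the uniform error of the loss. The theorem follows at once, without its original rate condition $\varepsilon=o_P(\tau^2)$. The same calculation applies to data-dependent temperatures and to the weighted particles that the algorithm returns.
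\end{abstract}

\section{Introduction}

Many scientific models can be simulated but have no tractable likelihood. One way to fit them is to draw parameters from a prior, simulate a dataset for each, and favor the draws whose output resembles the observations. K2-ABC \cite{park} does this with weights that decay exponentially in the squared MMD. The \texttt{OASIS} method of Farahi, Zhou and Vashistha \cite{oasis} applies these weights after passing the simulations through a model of measurement error and selection. Its main guarantee \cite[Theorem~3.3]{oasis} says that, as the samples grow and the temperature vanishes, the resulting pseudo-posterior concentrates on the minimizers of the population loss.

The proof in \cite{oasis} follows a classical plan \cite{schwartz,hwang,miller}. It bounds the weights from above away from the minimizers, constructs a set on which they can be bounded from below, and checks that the two bounds remain separated once sampling error is included.

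We compare a parameter with the whole prior at once. If $q$ is the density proportional to $e^{-L/T}$ with respect to a prior $\nu$, and $x_+=\max(x,0)$, then
\begin{equation}\label{eq:idea}
\frac{T}{q(\theta)}
=\int T e^{\{L(\theta)-L(\vartheta)\}/T}\,\nu(d\vartheta)
\ \ge\ \int\bigl(L(\theta)-L(\vartheta)\bigr)_+\,\nu(d\vartheta).
\end{equation}
The right side is the average improvement that a prior draw offers over $\theta$. It does not involve $T$, and a uniform error $\varepsilon$ in $L$ changes it by at most $2\varepsilon$. Thus $q$ is at most of order $T$ wherever improvement is possible, and the sampling error is never divided by the temperature.

\paragraph{Contributions.}
We use \eqref{eq:idea} to prove the full consistency theorem in a few lines (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:proofs}). As a by-product, we obtain a finite-sample bound for the particle algorithm (Corollary~\ref{cor:particles}).

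\section{Setting and Method}\label{sec:setup}

\paragraph{Notation.}
We follow \cite{oasis}. The $n$ observations have law $P_{\obs}$ on $\mathbb R^d$ and empirical measure $\widehat P_{\obs}$. At a parameter $\theta\in\Theta$, the simulator and observation model together produce the law $P_\theta^{\obs}$. A batch of $M$ draws from it has empirical measure $\widehat P_{\theta,M}$. For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$, put $\mu_k(P)=\int k(y,\cdot)\,P(dy)$. The squared MMD \cite{gretton} is
\begin{equation}\label{eq:mmd}
\MMD_k^2(P,Q)=\|\mu_k(P)-\mu_k(Q)\|_{\mathcal H_k}^2
=\int k\,d(P\otimes P+Q\otimes Q-2P\otimes Q).
\end{equation}
The population and empirical losses are
\[
\Delta(\theta)=\MMD_k^2(P_{\obs},P_\theta^{\obs}),
\qquad
\Delta_{n,M}(\theta)=\MMD_k^2(\widehat P_{\obs},\widehat P_{\theta,M}).
\]
The identified set and the uniform error are
\[
\Theta^\dagger=\arg\min_{\theta\in\Theta}\Delta(\theta),
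\qquad
\varepsilon_{n,M}=\sup_{\theta\in\Theta}|\Delta_{n,M}(\theta)-\Delta(\theta)|.
\]

\paragraph{Inference Method.}
Write $\nu$ for the prior, which is $p(\theta)\,d\theta$ in \cite{oasis}. At temperature $\tau>0$, the pseudo-posterior is
\begin{equation}\label{eq:posterior}
\pi_{n,M,\tau}(d\theta)=q(\theta)\,\nu(d\theta),
\qquad
q(\theta)=\frac{\exp\{-\Delta_{n,M}(\theta)/(2\tau^2)\}}
{\int_\Theta\exp\{-\Delta_{n,M}(\vartheta)/(2\tau^2)\}\,\nu(d\vartheta)}.
\end{equation}
The algorithm samples independent particles $\theta_1,\dots,\theta_{n_\theta}$ from $\nu$ and computes their losses $L_j=\Delta_{n,M}(\theta_j)$. Its output is the probability measure $\Pi_{n_\theta}^{\MMD}=\sum_j w_j\delta_{\theta_j}$, with $w_j\propto\exp\{-L_j/(2\tau^2)\}$.

\paragraph{Relation to Literature.}
For a fixed loss, concentration at low temperature is a classical consequence of Laplace's method; see Hwang \cite{hwang}. In Bayesian asymptotics, separate estimates for the numerator and denominator are the basis of Schwartz's theorem \cite{schwartz}. Miller \cite[Theorem~2]{miller} adapts that argument to generalized posteriors, and Martin and Syring \cite{martin} use the same decomposition for Gibbs posteriors. Mildner \cite{mildner} treats much more general spaces and losses through sieve and denominator estimates. Concentration for MMD-based posteriors is studied in \cite{cherief,legramanti}, and for Gibbs measures with simulated losses in \cite{frazier}.

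The closest antecedent of \eqref{eq:idea} that we know is in Maurer's work on generalization \cite[proof of Theorem~3.1]{maurer}. He also bounds the Gibbs density pointwise, by restricting the normalizing integral to a sublevel set $\{L\le L(\theta)+r\}$ and optimizing over $r$. Our step is to use the positive part instead, which removes both the set and the level. We know of no earlier consistency proof in this form, although an inequality this elementary may well have been noticed before. We claim no novelty for the fact that consistency needs no rate condition, since Miller's theorem has none.

\section{Theoretical Guarantees}

The assumptions are collected in Appendix~\ref{app:assumptions}. They ask for a compact parameter space with a minimizer in the support of the prior, a bounded continuous kernel, a weakly continuous model, and $\varepsilon_{n,M}\to0$ in probability. All of them are used in the original proof.

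\subsection{Posterior Concentration}

For a nonempty closed set $F\subset\Theta$, define the deterministic constants
\begin{equation}\label{eq:g}
b_F=\inf_{\theta\in F}\Delta(\theta),
\qquad
g_F=\int_\Theta\bigl(b_F-\Delta(\vartheta)\bigr)_+\,\nu(d\vartheta).
\end{equation}

\begin{theorem}[Posterior Consistency]\label{thm:main}
Under Assumptions~\ref{ass:param}--\ref{ass:cont}, let $F\subset\Theta$ be nonempty, closed and disjoint from $\Theta^\dagger$. Then $g_F>0$ and, for all $n$, $M$, all $\tau>0$ and every realization of the samples,
\begin{equation}\label{eq:bound}
\pi_{n,M,\tau}(F)\le\frac{2(\tau^2+\varepsilon_{n,M})}{g_F}.
\end{equation}
If also Assumption~\ref{ass:uniform} holds and the possibly random temperatures $\tau_{n,M}>0$ tend to zero in probability, then, as $n,M\to\infty$,
\[
\pi_{n,M,\tau_{n,M}}(F)\xrightarrow{P}0,
\qquad
\pi_{n,M,\tau_{n,M}}(U)\xrightarrow{P}1
\quad\text{for each open }U\supset\Theta^\dagger.
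\]
\end{theorem}

These two limits are the conclusions of \cite[Theorem~3.3]{oasis}. The model may be misspecified, and $\Theta^\dagger$ need not be a single point.

\subsection{Joint Asymptotics for the Weighted Particles}

Inequality \eqref{eq:idea} holds for any prior, including the uniform distribution on the particles. This gives the following result, which is not needed for Theorem~\ref{thm:main}. Write $K=\sup|k|$.

\begin{corollary}\label{cor:particles}
Let Assumptions~\ref{ass:param}--\ref{ass:cont} hold, and let $F$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:uniform} holds and $\tau\to0$ in probability, then $\Pi_{n_\theta}^{\MMD}(F)\to0$ in probability as $n,M,n_\theta\to\infty$ at any relative rates.
\item[(ii)] Suppose that the observations are i.i.d.\ and that, given the particles, the $j$th batch is an i.i.d.\ sample from $P_{\theta_j}^{\obs}$ for each $j$. Then, without Assumption~\ref{ass:uniform} and for any random $\tau>0$,
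\[
g_F\,\E\,\Pi_{n_\theta}^{\MMD}(F)
\le 2\,\E\tau^2
+8K\left(\frac1{\sqrt n}+\frac{1+\sqrt{2\log n_\theta}}{\sqrt M}\right)
+\frac{2K}{\sqrt{n_\theta}}.
\]
\end{enumerate}
\end{corollary}

Part (i) is the concentration statement of \cite[Corollary~3.6]{oasis}, with all three limits taken simultaneously. Part (ii) covers the temperature proposed there for practical use,
\[
\tau^2=\frac{2\operatorname{median}_j L_j+\epsilon_0}{n}\le\frac{8K+\epsilon_0}{n},
\]
where $\epsilon_0>0$ is fixed. This choice violates the condition $n^{-1/2}+M^{-1/2}=o(\tau^2)$ used in \cite[Appendix~B]{oasis} to justify the rate assumption. By (ii), it is nevertheless consistent whenever $n,M,n_\theta\to\infty$ and $\log n_\theta=o(M)$.

\section{Benchmarking Against Earlier Proofs}

The original proof can be shortened without changing its idea, so we also compare with the shortest form of the classical argument that we know. Choose a level $c$ with $\min\Delta<c<b_F$ and check that $V=\{\Delta<c\}$ has positive prior mass. Bound the numerator on $F$ and the denominator on $V$ to get
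\[
\pi_{n,M,\tau}(F)\le
\frac{\exp\{-(b_F-\varepsilon_{n,M})/(2\tau^2)\}}
{\nu(V)\exp\{-(c+\varepsilon_{n,M})/(2\tau^2)\}}.
\]
Then pass to an event such as $\{\varepsilon_{n,M}\le(b_F-c)/4\}$, whose probability tends to one and on which this ratio tends to zero.

All three proofs use the continuity of $\Delta$ and the support of the prior to show that one constant is positive. Their remaining ingredients are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
& Proof in \cite{oasis} & Shortened classical proof & This paper\\
\midrule
Separate bounds on the weights & two & two & one\\
Auxiliary set of good parameters & yes & yes & no\\
Subdivision of the gap $b_F-\min\Delta$ & yes & yes & no\\
High-probability event & yes & yes & no\\
Condition $\varepsilon_{n,M}=o_P(\tau^2)$ & yes & no & no\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Consistency of \texttt{OASIS} follows from one lower bound on the reciprocal of the posterior density. The temperature and the sampling error enter the result additively, so it suffices that each tends to zero.

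\paragraph{Limitations.}
The bound \eqref{eq:bound} is not sharp in $\tau$, although Remark~\ref{rem:exp} recovers exponential decay from the same calculation. The constant $g_F$ can be very small in high dimension. As in \cite{oasis}, uniform convergence of the loss is a hypothesis of the consistency theorem. Our results say nothing about the coverage of credible sets.

\appendix

\section{Assumptions}\label{app:assumptions}

As in \cite{oasis}, the empirical loss and its uniform error are understood to be measurable.

\begin{assumption}[Parameter space and prior]\label{ass:param}
The prior $\nu$ is a Borel probability measure on a compact set $\Theta\subset\mathbb R^p$, and its support contains a point of $\Theta^\dagger$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
The function $k$ is a continuous positive definite kernel on $\mathbb R^d$ with $K=\sup|k|<\infty$.
\end{assumption}

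By \eqref{eq:mmd}, both losses then lie in $[0,4K]$, so the density in \eqref{eq:posterior} satisfies $0<q<\infty$.

\begin{assumption}[Model]\label{ass:cont}
If $\theta'\to\theta$ in $\Theta$, then $P_{\theta'}^{\obs}\to P_\theta^{\obs}$ weakly.
\end{assumption}

Weak convergence $P_i\to P$ and $Q_i\to Q$ on $\mathbb R^d$ implies weak convergence $P_i\otimes Q_i\to P\otimes Q$ \cite[Theorem~2.8]{billingsley}. Since $k$ is bounded and continuous, \eqref{eq:mmd} shows that $\Delta$ is continuous.

\begin{assumption}[Uniform convergence]\label{ass:uniform}
The error $\varepsilon_{n,M}$ tends to zero in probability as $n,M\to\infty$.
\end{assumption}

\begin{remark}[Comparison with the original hypotheses]
Theorem~3.3 of \cite{oasis} also assumes a continuous positive prior density, a characteristic kernel, a separation condition, and $\varepsilon_{n,M}=o_P(\tau_{n,M}^2)$. Our support condition is implicit there. The original proof takes nonempty open subsets of $\Theta$ to have positive Lebesgue measure, which gives the prior full support. This is valid when, for example, $\Theta$ is the closure of its interior.

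For an arbitrary compact set the condition has to be stated. Take $\Theta=[0,1]\cup\{2\}$, prior density $1$, $P_\theta^{\obs}=\delta_\theta$, $P_{\obs}=\delta_2$ and a Gaussian kernel. Then $\varepsilon_{n,M}=0$ and $\Theta^\dagger=\{2\}$, but $[0,1]$ always has posterior mass one. In general, if the support of $\nu$ misses $\Theta^\dagger$, it is itself a closed set for which the conclusion fails. Theorem~\ref{thm:main} therefore covers every instance of the original statement in which that statement is true.
\end{remark}

\section{Proofs of Theoretical Guarantees}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta$ is continuous and the compact set $F$ contains no minimizer, $b_F>\min\Delta$. The continuous nonnegative function $(b_F-\Delta)_+$ is thus positive on $\Theta^\dagger$, which meets the support of $\nu$. Hence $g_F>0$.

Write $L=\Delta_{n,M}$, $\varepsilon=\varepsilon_{n,M}$, $T=2\tau^2$ and $\pi=\pi_{n,M,\tau}$. For $\theta\in F$ and $\vartheta\in\Theta$ we have $L(\theta)-L(\vartheta)\ge b_F-\Delta(\vartheta)-2\varepsilon$. Using $e^x\ge x_+$ and then $(x-2\varepsilon)_+\ge x_+-2\varepsilon$, we get
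\begin{equation}\label{eq:key}
\frac{T}{q(\theta)}
=\int_\Theta Te^{\{L(\theta)-L(\vartheta)\}/T}\,\nu(d\vartheta)
\ \ge\ \int_\Theta\bigl(L(\theta)-L(\vartheta)\bigr)_+\,\nu(d\vartheta)
\ \ge\ g_F-2\varepsilon.
\end{equation}
Integrating over $F$ against $\pi=q\nu$ gives $T\nu(F)\ge(g_F-2\varepsilon)\pi(F)$. Thus $g_F\,\pi(F)\le T+2\varepsilon$, which is \eqref{eq:bound}.

The right side of \eqref{eq:bound} tends to zero in probability when $\tau$ and $\varepsilon$ do. For an open $U\supset\Theta^\dagger$, take $F=\Theta\setminus U$; if this set is empty, there is nothing to prove.
\end{proof}

\begin{remark}[Exponential decay]\label{rem:exp}
Fix $0\le a<b_F-\min\Delta$ and put $g_{F,a}=\int(b_F-a-\Delta)_+\,d\nu$, which is positive for the same reason as $g_F$. Using $Te^{x/T}\ge e^{a/T}(x-a)_+$ in \eqref{eq:key} gives
\[
(g_{F,a}-2\varepsilon)\,\pi(F)\le Te^{-a/T}.
\]
Under Assumption~\ref{ass:uniform}, it follows that $\pi(F)=O_P(\tau^2e^{-a/(2\tau^2)})$. The exponent obtained in the proof in \cite{oasis} corresponds to $a=(b_F-\min\Delta)/2$, so nothing is lost in rate.
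\end{remark}

\begin{remark}[Unbiased estimator]
The proof does not use the sign of $L$. It applies unchanged to the U-statistic estimator of $\MMD_k^2$, which is bounded but may be negative.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Write $N=n_\theta$, $\Pi=\Pi_{n_\theta}^{\MMD}$ and $T=2\tau^2$, and set
\[
\widehat\varepsilon=\max_{j\le N}|L_j-\Delta(\theta_j)|,
\qquad
\widehat g=\frac1N\sum_{l=1}^N\bigl(b_F-\Delta(\theta_l)\bigr)_+.
\]
If $\theta_j\in F$, then, exactly as in \eqref{eq:key},
\[
\frac{T}{Nw_j}=\frac1N\sum_{l=1}^N Te^{(L_j-L_l)/T}\ge\widehat g-2\widehat\varepsilon.
\]
Multiplying by $w_j$ and summing over these $j$ gives $(\widehat g-2\widehat\varepsilon)\Pi(F)\le T$. Hence
\begin{equation}\label{eq:particle}
g_F\,\Pi(F)\le T+2\widehat\varepsilon+|\widehat g-g_F|.
\end{equation}
The summands of $\widehat g$ are i.i.d., have mean $g_F$ and lie in $[0,4K]$. Their variance is at most $4K^2$, so $\E|\widehat g-g_F|\le2K/\sqrt N$. Since $\widehat\varepsilon\le\varepsilon_{n,M}$, part (i) follows.

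For (ii), it remains to bound $\E\widehat\varepsilon$, which we do by the standard concentration argument for kernel mean embeddings \cite{gretton}. Put
\[
D_0=\|\mu_k(\widehat P_{\obs})-\mu_k(P_{\obs})\|_{\mathcal H_k},
\qquad
D_j=\|\mu_k(\widehat P_{\theta_j,M})-\mu_k(P_{\theta_j}^{\obs})\|_{\mathcal H_k}.
\]
Every embedding has norm at most $\sqrt K$, so factoring a difference of squares gives
\[
|L_j-\Delta(\theta_j)|\le4\sqrt K\,(D_0+D_j).
\]
Let $\E'$ denote expectation given the particles. The variance formula for an i.i.d.\ average in a Hilbert space gives $\E D_0\le\sqrt{K/n}$ and $\E'D_j\le\sqrt{K/M}$.

The bounded differences inequality \cite{mcdiarmid}, in exponential-moment form, states that if changing the $i$th of finitely many independent variables changes a function $f$ of them by at most $c_i$, then $\E e^{\lambda(f-\E f)}\le\exp(\lambda^2\sum_i c_i^2/8)$ for $\lambda>0$. It applies conditionally to each $D_j$, $j\ge1$, with $M$ variables and $c_i=2\sqrt K/M$. By Jensen's inequality,
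\[
\E'\max_{1\le j\le N}(D_j-\E'D_j)
\le\frac1\lambda\log\sum_{j=1}^N\E'e^{\lambda(D_j-\E'D_j)}
\le\frac{\log N}{\lambda}+\frac{\lambda K}{2M}.
\]
The infimum of the right side over $\lambda>0$ is $\sqrt{2K\log N/M}$. Therefore
\[
\E\widehat\varepsilon\le4K\left(\frac1{\sqrt n}+\frac{1+\sqrt{2\log N}}{\sqrt M}\right),
\]
and taking expectations in \eqref{eq:particle} proves (ii).
\end{proof}

\end{document}
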